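# Exploiting Prior Information with an Arbitrary Sensor Array

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jointly sparse signal with $q$ rows is measured by the same matrix at every snapshot, and its $j$th row is known to be active with probability $\alpha_j$. We determine how many sensors weighted $\ell_{1,2}$ minimization needs when both the matrix and the weights may be chosen freely. When the number of snapshots is large compared with $\log q$, the answer is $m^*=\sum_j(2\alpha_j-\alpha_j^2)$. Below this number, success is exponentially unlikely for every matrix, every choice of weights and every number of snapshots. Above it, recovery succeeds for every deterministic matrix that is incoherent after a scaling determined by the prior. The weights come from this scaling and are computed by convex optimization. The results cover linear and sublinear sparsity, and they give exact thresholds for random and deterministic subarrays of a uniform linear array.

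## I. Introduction

Multichannel compressed sensing seeks a matrix $X\in\mathbb C^{q\times k}$ with few non-zero rows from
$$Y=AX,\qquad A=[a_1,\dots,a_q]\in\mathbb C^{m\times q}. \tag{1}$$
Here $m$ counts sensors and $k$ counts snapshots. Each row $x_j$ is a block, and the indices of the non-zero rows form the block support $\mathcal B$. If some blocks are more likely to be active than others, it is customary to solve
$$\mathsf P_{1,2,w}:\qquad \min_Z\ \sum_{j=1}^q w_j\|z_j\|\quad\text{s.t.}\quad AZ=Y. \tag{2}$$

Daei, Haddadi and Amini [1] found the best weights when the vectorized signal is measured by a matrix with a uniformly distributed null space. They then used those weights for direction of arrival (DOA) estimation. That application lies outside their model, because an array reuses one matrix at all snapshots and this matrix is structured. Their analysis therefore leaves open how many sensors a given array needs, which weights suit it, and whether another array could do better.

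### A. Contributions

Let $\alpha_j$ be the probability that block $j$ is active, and put
$$s=\sum_j\alpha_j,\qquad m^*=\sum_j(2\alpha_j-\alpha_j^2). \tag{3}$$

1. **A lower bound for all arrays.** With $m^*-\epsilon s$ sensors, (2) succeeds with probability at most $e^{-c\epsilon^3s}$ (Theorem 1). Nothing is assumed about $A$, $w$ or $k$.
2. **A matching upper bound for deterministic arrays.** If $k\gg\log q$, then $(1+\epsilon)m^*$ sensors suffice for every array that satisfies a coherence condition after scaling (Theorems 2 and 3). The condition can be checked from the array and the prior.
3. **The optimal weights.** At the threshold they solve
$$w_j^2=a_j^*\Big(\sum_i\frac{2\alpha_i-\alpha_i^2}{w_i^2}\,a_ia_i^*\Big)^{-1}a_j. \tag{4}$$
For Gaussian arrays, they agree asymptotically with the long-block limit of the weights in [1].

The results have three limitations. We treat noiseless recovery. For $k=O(\log q)$ both bounds hold, but they do not meet. The lower bound concerns (2) with weights fixed before $Y$ is seen, and other algorithms can use fewer sensors [5], [18].

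### B. Related Works and Key Differences

The analysis in [1] rests on conic integral geometry [2] and extends the weighted $\ell_1$ theory of [3]. As the block length grows, its measurement count per snapshot tends to $m^*$, and its weights become proportional to $1-\alpha_j$. The curve $2\alpha-\alpha^2$ is also the long-block minimax risk of block soft thresholding [4]. Dey and Donoho [5] identify it, through experiments and message passing, as the limit of convex recovery in (1) with Gaussian $A$. Exact asymptotics for the group LASSO with a common Gaussian matrix and fixed $k$ are obtained in [6]. The formula (3) is thus familiar from Gaussian models. We show that no matrix improves on it and that a broad deterministic class attains it.

For one snapshot, universality over structured matrices is studied in [7]. The recent work [8] derives the Gaussian threshold of basis pursuit from an $\ell_4$ condition on the centered row-space projection. These works do not treat a growing number of snapshots or weights adapted to the array and the prior.

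For deterministic matrices with many snapshots, Eldar and Rauhut [10] combine a least-squares certificate with bounds on random subdictionaries [9]. Their conditions are sufficient but not sharp. Our passage from orthogonal to random waveforms follows theirs. Spectral laws for random subsets of equal-norm tight frames are studied in [11], [12]. We need control of every row of a certificate, with unequal sampling probabilities.

Several tools are borrowed. The scaling behind (4) is the radial isotropic position of Barthe and Forster [13], [14]. Weights of a similar form, built from the sample covariance, occur in SPICE [15]. The lower bound ends with the classical trace bound on rank (see [16]). The upper bound evolves an inverse matrix as a martingale, in the spirit of [17].

### C. DOA Estimation

Consider a uniform linear array with $q$ positions at half-wavelength spacing and a grid of $q$ directions with equally spaced sines. Keeping the sensors in $\Omega\subset\mathbb Z_q$ gives
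$$F_\Omega=q^{-1/2}\big(e^{2\pi\mathrm i rj/q}\big)_{r\in\Omega,\ j\in\mathbb Z_q}.$$
Suppose that all directions are equally likely and that $q^c\le s\le(1-c)q$. For a random $\Omega$ and $k\gg\log q$, our results place the transition at $2s-s^2/q$ sensors. Section VII also treats unequal accuracies, including a prior for which a random subarray needs almost twice the count predicted by [1].

Section II collects the tools, and Section III states the model. Sections IV and V give the number of sensors and the weights. Section VI treats robustness, Section VII gives examples, and Section VIII concludes. Proofs are in the Appendix.

*Notation.* The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The standard basis vectors are $e_j$, and $\delta_{ij}$ is the Kronecker symbol. A dot denotes a time derivative.

## II. Preliminaries

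### A. Dual Certificates

We use the standard optimality conditions for (2); see [10].

**Proposition 1.** Let $w>0$, and put $u_j=x_j/\|x_j\|$ for $j\in\mathcal B$. Then $X$ solves (2) if and only if some matrix $V$ with columns in $\operatorname{range}(A^*)$ has rows satisfying
$$v_j=w_ju_j\quad(j\in\mathcal B),\qquad \|v_j\|\le w_j\quad(j\notin\mathcal B).$$
If the inequalities are strict and $(a_j)_{j\in\mathcal B}$ are linearly independent, the solution is unique.

### B. Scaling an Array

**Definition 1.** Let $A$ have rank $m$ and no zero column. For a *scaling* $d\in(0,\infty)^q$, set
$$M=\sum_jd_ja_ja_j^*,\qquad w_j=(a_j^*M^{-1}a_j)^{1/2},\qquad \phi_j=\frac{M^{-1/2}a_j}{w_j}. \tag{5}$$
Its *leverages* are $g_j=d_jw_j^2$, and its *coherence* is $\mu=\max_{i\ne j}|\phi_i^*\phi_j|$.

The $\phi_j$ are unit vectors, and
$$\sum_jg_j\phi_j\phi_j^*=I,\qquad 0<g_j\le1,\qquad\sum_jg_j=m. \tag{6}$$

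Suppose that every $m$ columns of $A$ are independent. Then every $g^*\in(0,1)^q$ with sum $m$ is the leverage vector of some scaling [13], [14]. One takes $d_j=e^{y_j}$, where $y$ minimizes the convex function
$$\log\det\Big(\sum_je^{y_j}a_ja_j^*\Big)-\sum_jg_j^*y_j. \tag{7}$$

### C. Probabilistic Tools

**(T1)** *Convex distance* [19, Theorem 4.1.1]. Let $\omega$ have independent coordinates, and let $\mathcal G$ be an event. Let $d_T(\omega)$ be the distance from the origin to the convex hull of the vectors $(\mathbf 1_{\omega_j\ne\omega_j'})_j$, $\omega'\in\mathcal G$. Then $\mathbb Ee^{d_T^2/4}\le1/\mathbb P(\mathcal G)$.

**(T2)** *Freedman's inequality* [20]. Suppose a martingale $\mathcal M$ starts at zero, has jumps of size at most $b$, and has predictable quadratic variation at most $v$. Then $\mathbb P(\sup_t|\mathcal M_t|\ge x)\le2\exp(-x^2/(2v+2bx))$.

**(T3)** *Sums of random directions.* If the $u_i$ are independent and uniform on the unit sphere of $\mathbb C^k$, then
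$$\mathbb P\Big(\Big\|\sum_ic_iu_i\Big\|>(1+\sqrt{x/k})\,\|c\|\Big)\le e^{-x}.$$
This is the bound of [21] in real dimension $2k$, applied with $\mathbb Ee^{\operatorname{Re}\langle\xi,u_i\rangle}\le e^{\|\xi\|^2/4k}$.

**(T4)** *Hypercontractivity* [22, Chapter 10]. A polynomial $f$ of degree $\ell$ in independent Bernoulli$(\delta)$ variables satisfies $\|f\|_{L^p}\le C(p,\delta)^\ell\|f\|_{L^2}$.

**(T5)** *Gordon's inequality* [23], with Gaussian concentration. Let $A$ be real standard Gaussian and $D\succeq0$. With probability at least $1-2e^{-x^2/2}$, all $m$ singular values of $AD^{1/2}$ lie within $(\sqrt m+1+x)\|D\|^{1/2}$ of $\sqrt{\operatorname{tr}D}$.

## III. Model and Methodology

Each index $j$ belongs to $\mathcal B$ independently with probability $\alpha_j\in[0,1)$, called its *accuracy*. Section VI covers the version in [1], where the number of active blocks in each set of a partition is fixed.

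An active row is $x_j=r_ju_j$ with an arbitrary amplitude $r_j>0$. The directions $u_j$ are independent unit row vectors with mean zero, and they are independent of $\mathcal B$. The sources are *isotropic* if the $u_j$ are uniform on the sphere of $\mathbb C^k$. This holds for independent white Gaussian sources of any powers.

The array and the weights may depend on $\alpha$ and on each other, but not on $X$. *Success* means that $X$ is the unique solution of (2). We ask three questions.

1. What is the least number of sensors with which (2) can succeed?
2. Which weights reach this number for a given array?
3. How precisely must the weights and the prior be known?

## IV. Number of Measurements for Successful Recovery

**Theorem 1.** Let $A$ be any complex matrix of rank at most $m$, and let $w\ge0$ and $k\ge1$ be arbitrary. If $m\le m^*-\epsilon s$ with $0<\epsilon\le1$, then
$$\mathbb P(\text{success})\le\exp(-\epsilon^3s/16000).$$

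*Proof.* See Appendix A.

The proof explains the decomposition $m^*=s+\sum_j\alpha_j(1-\alpha_j)$. Interpolating the active directions uses $s$ dimensions. Keeping the certificate bounded on the inactive blocks uses the rest.

For the opposite bound, we construct a certificate for orthogonal waveforms.

**Lemma 1.** Fix $\epsilon,\theta\in(0,1)$ and $h\ge1$, and let $q\ge q_0(\epsilon,\theta,h)$. Let unit vectors $\phi_j$ satisfy (6) with coherence $\mu\le q^{-\theta}$. Suppose that $\rho\ge1+\epsilon$ and
$$g_j\ge\alpha_j+\rho\,\alpha_j(1-\alpha_j)\qquad\text{for all }j. \tag{8}$$
With probability at least $1-q^{-h}$, there is $\Lambda\in\mathbb C^{m\times q}$, with zero columns outside $\mathcal B$, such that
$$\phi_i^*\Lambda=e_i^T\quad(i\in\mathcal B),\qquad \|\phi_j^*\Lambda\|^2\le\rho^{-1}+q^{-\theta/5}\quad(j\notin\mathcal B).$$

*Proof.* See Appendix B.

**Theorem 2.** Fix $\epsilon,\theta\in(0,1)$ and $h\ge1$, and let $q\ge q_0(\epsilon,\theta,h)$. Let the sources be isotropic, with any $k\ge1$. Suppose that some scaling of $A$ has coherence $\mu\le q^{-\theta}$ and satisfies (8) with
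$$\rho=(1+\epsilon)\Big(1+\sqrt{(h+1)\log q/k}\Big)^2.$$
Then (2), with the weights (5), succeeds with probability at least $1-2q^{-h}$.

*Proof.* See Appendix C.

**Remark (Prior work).** The exponent $\theta$ may be arbitrarily small. In contrast to the conditions in [9], [10], the product $s\mu^2$ may grow polynomially in $q$.

## V. Optimal Weights

Discard the blocks with $\alpha_j=0$. Condition (8) suggests dividing the $m$ sensors among the remaining blocks as
$$g_j^*=\alpha_j+\bar\rho\,\alpha_j(1-\alpha_j),\qquad \bar\rho=\frac{m-s}{\sum_i\alpha_i(1-\alpha_i)}. \tag{9}$$
We assume $m>s$ and $\bar\rho\max_j\alpha_j<1$, so that $0<g_j^*<1$. This holds near $m=m^*$ whenever the accuracies stay away from one.

A scaling with leverages $g^*$ has $d_j=g_j^*/w_j^2$. Its weights therefore solve
$$w_j^2=a_j^*\Big(\sum_i\frac{g_i^*}{w_i^2}\,a_ia_i^*\Big)^{-1}a_j, \tag{10}$$
and they are computed from (7). At $m=m^*$ this is (4).

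**Definition 2.** A sequence of arrays with $q\to\infty$ is *matched* to the prior if it has scalings with $g_j\ge(1-o(1))g_j^*$ uniformly in $j$ and $\mu\le q^{-\theta}$ for some fixed $\theta>0$.

In particular, it is enough that the solution of (10) has coherence at most $q^{-\theta}$.

**Theorem 3.** Fix $\epsilon\in(0,1)$. Let the sources be isotropic, and let $s\to\infty$ and $k/\log q\to\infty$.

1. If $m\le(1-\epsilon)m^*$, the success probability tends to zero for every array and every choice of weights.
2. If $m\ge(1+\epsilon)m^*$ and the arrays are matched, the success probability tends to one with the weights of the matching scaling.

*Proof.* See Appendix C.

The count $m^*$ is additive over the blocks. In [1], optimal weights make mixed Gaussian measurements as efficient as measuring each set of the partition separately. Theorem 3 shows that, with many snapshots, no way of mixing is more efficient.

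Compared with a flat prior of the same mean sparsity, the prior lowers $m^*$ by exactly
$$\sum_j(\alpha_j-s/q)^2.$$

## VI. Robustness Analysis

**Proposition 2.** The conclusion of Theorem 2 remains true under each of the following changes.

1. The weights are replaced by $\widetilde w>0$ with $\max_j(\widetilde w_j/w_j)\le(1+\epsilon/3)\min_j(\widetilde w_j/w_j)$.
2. The true accuracies are at most those used in (8).
3. The accuracies are constant on each of $L$ sets of a partition, and $\mathcal B$ is uniform among the supports that contain exactly those fractions of the sets. Here $q_0$ may depend on $L$.

In case 3, Theorem 1 holds with its bound multiplied by $(q+1)^L$.

*Proof.* See Appendix C.

Upper estimates $\alpha_j'\ge\alpha_j$ are therefore sufficient. Using them raises $m^*$ by at most $2\sum_j(\alpha_j'-\alpha_j)$.

## VII. Examples

**Proposition 3.** Fix $c>0$ and $\delta\in(0,1)$. The following arrays are matched, with probability tending to one in the random cases.

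1. *Flat prior.* Every equal-norm tight frame with coherence at most $q^{-c}$ is matched, with equal weights. This includes $F_\Omega$ for a uniformly random $\Omega$ of size $m\ge q^c$. It also includes $F_\Omega$ when $q$ is prime and $\Omega$ is a multiplicative subgroup of size $m\ge q^{1/2+c}$.
2. *Gaussian arrays.* A real standard Gaussian array is matched if $m\ge q^c$ and $\max_jg_j^*\le1-c$. The weights satisfy
$$w_j=(1+o(1))\sqrt{(1-\alpha_j)(1-\bar\rho\alpha_j)}.$$
3. *Random subarrays with unequal accuracies.* Keep each sensor independently with probability $\delta$, and use $m=\delta q$ in (9). Then $F_\Omega$ is matched whenever the equations $\mathbb Eg_j(d)=g_j^*$ have a deterministic solution with $\max d/\min d$ bounded. There is $c_\delta>0$ such that this holds for every prior with $\max_j|g_j^*-\delta|\le c_\delta$.

*Proof.* See Appendix D.

By part 2, $m^*$ is asymptotically the optimum over all arrays and weights for every prior with $s\ge q^c$ and accuracies bounded away from one.

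**Remark (A prior for which random subarrays are not optimal).** Part 3 cannot hold for all priors. Let $q$ be even, with accuracy $\alpha\in(0,1)$ on the even grid points and zero on the odd ones.

Sensors $r$ and $r+q/2$ agree on the even columns. With high probability, these columns therefore have rank $(2\delta-\delta^2+o(1))q/2$. Success implies success of the program restricted to those columns, so Theorem 1 forces $\delta\ge\alpha$.

About $\alpha q$ sensors are thus necessary, whatever the weights and the number of snapshots. This exceeds $m^*$ by the factor $2/(2-\alpha)$. For long blocks, the count of [1] does not apply to partial Fourier arrays with a general partition.

## VIII. Conclusion

With many snapshots, weighted $\ell_{1,2}$ minimization needs $\sum_j(2\alpha_j-\alpha_j^2)$ sensors. No array does better, and every matched array attains this number with weights adapted to its geometry. Closing the gap for $k=O(\log q)$ remains open. So does the case of grids finer than the resolution of the array, where the coherence condition fails.

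## Appendix

### A. Proof of Theorem 1

Assume $s>0$. Let $p>0$ be the success probability and put $\Delta=16\log(1/p)$. We show that, for $0<\eta\le1/2$,
$$m^*-m\le2\Delta/\eta^2+6\sqrt{s\Delta}+6\eta s. \tag{11}$$
If $\Delta\le\epsilon^3s/1000$, then $\eta=\epsilon/12$ makes the right side at most $0.98\,\epsilon s$. Hence (11) implies the theorem.

*Step 1: Reduction to unit weights.* Let $\mathcal J=\{j:w_j=0\}$. Uniqueness of the minimizer forces $(a_j)_{j\in\mathcal J}$ to be independent. Projecting them out gives a problem of rank at most $m-|\mathcal J|$, which the remaining rows of $X$ solve. This lowers $m^*$ by at most $|\mathcal J|$ and does not increase $s$.

It therefore suffices to treat $w>0$. Dividing $a_j$ by $w_j$, we may take $w_j=1$. Write $\mathcal R=\operatorname{range}(A^*)$.

*Step 2: An approximate certificate for every signal.* The coordinates $\omega_j=\mathbf 1_{j\in\mathcal B}u_j$ are independent. Consider the matrices with columns in $\mathcal R$ and rows of norm at most one. Among them, let $V(\omega)$ minimize
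$$\sum_{j\in\mathcal B}\|v_j-u_j\|^2,$$
with ties broken by least Frobenius norm. By Proposition 1, the minimum is zero on an event $\mathcal G$ of probability at least $p$.

For $\omega'\in\mathcal G$ and $j\in\mathcal B(\omega)$, we have $\|v_j(\omega')-u_j\|\le2\cdot\mathbf 1_{\omega_j\ne\omega_j'}$. Convex combinations of the $V(\omega')$ are feasible, so the minimum is at most $4d_T(\omega)^2$. By (T1) and Jensen's inequality, its expectation is at most $\Delta$.

For each fixed set $\mathcal B$ and each $j\in\mathcal B$, define
$$T_{lj}(\mathcal B)=\mathbb E_u[v_lu_j^*].$$
The columns of $T$ lie in $\mathcal R$. The $u_j$ are orthonormal in $L^2$, being independent centered unit vectors. Bessel's inequality, applied to $v_l$ and to $v_l-u_l$, gives
$$\sum_{j\in\mathcal B}|T_{lj}|^2\le1\quad\text{for all }l,\qquad \mathbb E\sum_{l,j\in\mathcal B}|T_{lj}-\delta_{lj}|^2\le\Delta. \tag{12}$$

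*Step 3: A matrix of rank at most $m$.* Put $o_j=\alpha_j/(1-\alpha_j)$. For every function $f$,
$$\mathbb E\big[\mathbf 1_{j\notin\mathcal B}\,o_jf(\mathcal B\cup\{j\})\big]=\mathbb E\big[\mathbf 1_{j\in\mathcal B}f(\mathcal B)\big]. \tag{13}$$
Define a $q\times q$ matrix $N$ by its columns. Column $j$ is $T_{\cdot j}(\mathcal B)$ if $j\in\mathcal B$, and $\sqrt{o_j}\,T_{\cdot j}(\mathcal B\cup\{j\})$ otherwise. All columns lie in $\mathcal R$, so $\operatorname{rank}N\le m$. Listing $\mathcal B$ first, write
$$N=\begin{pmatrix}I+E_1&E_2\\N_1&N_2\end{pmatrix}.$$
By (12) and (13), the rows of $N_1$ have norm at most one, and both $\mathbb E\|E_1\|_F^2$ and $\mathbb E\|E_2\|_F^2$ are at most $\Delta$. For row $l$ of $N_2$, they give
$$\mathbb E\big[\mathbf 1_{l\notin\mathcal B}\|(N_2)_l\|^2\big]=\mathbb E\big[\mathbf 1_{l\in\mathcal B}|T_{ll}|^2\big]+\mathbb E\Big[\mathbf 1_{l\notin\mathcal B}\sum_{j\in\mathcal B}|T_{lj}|^2\Big]\le1. \tag{14}$$

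Let $\vartheta_l=\sqrt{\alpha_l(1-\alpha_l)}$ and $\Theta=\sum_l\vartheta_l^2=m^*-s\le s$. Since $\vartheta_l\sqrt{o_l}=(1-\alpha_l)o_l$, equations (12), (13) and the Cauchy–Schwarz inequality yield
$$\mathbb E\sum_{l\notin\mathcal B}\vartheta_l\operatorname{Re}(N_2)_{ll}=\mathbb E\sum_{l\in\mathcal B}(1-\alpha_l)\operatorname{Re}T_{ll}\ge\Theta-\sqrt{s\Delta}. \tag{15}$$

*Step 4: Bounding the rank from below.* Set the singular values of $E=[E_1,E_2]$ that exceed $\eta$ to zero, and call the result $[E_1',E_2']$. This is a change of rank at most $\|E\|_F^2/\eta^2$, and it increases no column norm. The Schur complement
$$S=N_2-N_1(I+E_1')^{-1}E_2'$$
therefore satisfies
$$\mathbb E\operatorname{rank}S\le m+2\Delta/\eta^2-s. \tag{16}$$
Each row of $S-N_2$ has norm at most $2\eta$, and $|S_{ll}-(N_2)_{ll}|\le2\|E_2e_l\|$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{range}(S^*)$. Expanding $\|\operatorname{diag}(\vartheta)S-\Pi\|_F^2\ge0$ gives
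$$\operatorname{rank}S\ge\sum_{l\notin\mathcal B}\big(2\vartheta_l\operatorname{Re}S_{ll}-\vartheta_l^2\|S_l\|^2\big).$$
Also $\mathbb E\sum_{l\notin\mathcal B}\vartheta_l\|E_2e_l\|\le\sqrt{s\Delta}$. With (14) and (15), we obtain
$$\mathbb E\operatorname{rank}S\ge2(\Theta-3\sqrt{s\Delta})-(1+2\eta)^2\Theta\ge\Theta-6\sqrt{s\Delta}-6\eta s.$$
Together with (16), this proves (11). ∎

### B. Proof of Lemma 1

We activate the blocks at random times and update the certificate as they appear. Time runs over $[0,t_*]$, where $t_*=1/\rho\le1/(1+\epsilon)$. Constants $c,C>0$ depend only on $\epsilon$, and $C_p$ may also depend on an integer $p$.

*Step 1: The clocks.* Let $\pi_j(t)$ be the smaller root of
$$z^2-(1+t)z+tg_j=0.$$
The polynomial is non-negative at $0$ and non-positive at $tg_j$ and at $1$. Hence $0\le\pi_j\le tg_j$, and (8) is equivalent to $\alpha_j\le\pi_j(t_*)$.

Differentiation gives $\dot\pi_j=(g_j-\pi_j)/(1+t-2\pi_j)$. Define
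$$\beta_j=\frac{\dot\pi_j}{1-\pi_j},\qquad \bar v_j=\frac{t(1-g_j)}{(1-\pi_j)^2}=\frac{t-\pi_j}{1-\pi_j}.$$
Then
$$0\le\beta_j\le Cg_j,\qquad 0\le\bar v_j\le t,\qquad \beta_j(1-\pi_j)^2(1+\bar v_j)=g_j-\pi_j. \tag{17}$$

Give each index an independent clock that has rung by time $t$ with probability $\pi_j(t)$. Let $\mathcal B_t$ contain the indices whose clocks have rung, and call the others *free*. A free index $j$ rings at rate $\beta_j$.

We may couple the sets so that $\mathcal B\subset\mathcal B_{t_*}$. It suffices to construct $\Lambda$ for $\mathcal B_{t_*}$, since we can then set its columns outside $\mathcal B$ to zero.

*Step 2: The process.* We maintain numbers $c_j(t)$ and a matrix $\Lambda(t)$, starting from $c_j=g_j$ and $\Lambda=0$. Let the columns of $Q$ be an orthonormal basis of $\{\phi_i:i\in\mathcal B_t\}^\perp$. Put
$$W=\sum_{j=1}^qc_j\phi_j\phi_j^*,\qquad R=Q(Q^*WQ)^{-1}Q^*,\qquad K_{ij}=\phi_i^*R\phi_j,$$
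$$\Gamma=\Lambda\Lambda^*,\qquad H_{ij}=\phi_i^*\Gamma\phi_j,\qquad v_j=H_{jj}=\|\phi_j^*\Lambda\|^2.$$
For free $r$, let $b_r=R\phi_r/K_{rr}$. From now on, all sums run over free indices.

Between rings, the $c_i$ with $i\in\mathcal B_t$ stay fixed, and
$$\dot c_r=-\beta_r/K_{rr}\quad(r\text{ free}),\qquad \dot\Lambda=\sum_r\beta_rb_r\phi_r^*\Lambda.$$
When $r$ rings, we add $b_r(e_r^T-\phi_r^*\Lambda)$ to $\Lambda$, using the values just before the ring.

We have $\phi_r^*b_r=1$, and $\phi_i^*b_r=0$ for $i\in\mathcal B_t$. Consequently $\phi_i^*\Lambda=e_i^T$ for all $i\in\mathcal B_t$, and the columns of $\Lambda$ outside $\mathcal B_t$ vanish. It remains to bound $v_j$ for free $j$.

Write $\mathrm J_r$ for the jump caused by a ring of $r$. Differentiating the inverse and taking a Schur complement give
$$\dot K_{ij}=\sum_r\beta_r\frac{K_{ir}K_{rj}}{K_{rr}},\qquad \mathrm J_rK_{ij}=-\frac{K_{ir}K_{rj}}{K_{rr}}. \tag{18}$$
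Since $\Lambda e_r=0$ before $r$ rings,
$$\dot\Gamma=\sum_r\beta_r(b_r\phi_r^*\Gamma+\Gamma\phi_rb_r^*),\qquad \mathrm J_r\Gamma=-b_r\phi_r^*\Gamma-\Gamma\phi_rb_r^*+(1+v_r)b_rb_r^*. \tag{19}$$
Finally, $RWR=R$ gives
$$\sum_rc_r|K_{jr}|^2=K_{jj}. \tag{20}$$

*Step 3: Stopping.* Let $\gamma=q^{-3\theta/4}$ and $\zeta=q^{-\theta/4}$. Stop at $t_*$, or earlier if one of the following occurs for free indices:

- (a) $|K_{ij}|\ge\gamma$ for some $i\ne j$;
- (b) $\|\Gamma\phi_j\|\ge q^{\theta/4}$;
- (c) $|(1-\pi_j)K_{jj}-1|\ge\zeta$;
- (d) $v_j\ge1$.

None occurs at time zero, where $R=I$.

Before stopping, a free index has $\dot c_j=-(1+O(\zeta))\dot\pi_j$. Since $g_j-\pi_j\ge(1-t_*)g_j$, this gives
$$c_j=(1+O(\zeta))(g_j-\pi_j). \tag{21}$$
Thus $W\succeq cI$ and $\|R\|\le C$. For free $j$ we also have $1/2\le K_{jj}\le C$ and $\|b_j\|\le C$. The process is therefore well defined up to and including the stopping time.

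Set $\nu_j=g_j+1/q$. By (6), $\sum_r\nu_r\phi_r\phi_r^*\preceq2I$. Before stopping,
$$\sum_r\nu_r|K_{jr}|^2\le C,\quad \sum_r\nu_rb_rb_r^*\preceq CI,\quad \sum_r\nu_r|H_{rj}|^2\le2\|\Gamma\phi_j\|^2,\quad |H_{rj}|\le1. \tag{22}$$

*Step 4: Events (a) and (b).* Suppose a vector process $x$ has velocity $\dot x$ and makes jumps $y_r$ at rates $\beta_r$. By Taylor's formula, its generator $\mathcal L$ satisfies
$$\mathcal L\|x\|^{2p}\le2p\|x\|^{2p-1}\Big\|\dot x+\sum_r\beta_ry_r\Big\|+C_p\sum_r\beta_r\big(\|x\|^{2p-2}\|y_r\|^2+\|y_r\|^{2p}\big). \tag{23}$$

Consider first
$$\Phi=\sum_{i\ne j}\nu_i\nu_j|K_{ij}|^{2p}.$$
A ring of $i$ or $j$ removes the term $(i,j)$, so for an upper bound we need only the jumps with $r\ne i,j$. By (18), the net drift in (23) is then $(\beta_i+\beta_j)K_{ij}$. Young's inequality and $|K_{ir}|\le1$ bound the generator of $|K_{ij}|^{2p}$ by
$$C_p|K_{ij}|^{2p}+C_p\sum_{r\ne i,j}\nu_r|K_{ir}|^2\big(|K_{ij}|^{2p}+|K_{rj}|^{2p}\big).$$
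Summing with weights $\nu_i\nu_j$ and using (22) gives $\mathcal L\Phi\le C_p\Phi$.

Hence the expectation of $\Phi$ at the stopping time is at most $C_p\Phi(0)\le C_pq^{2-2p\theta}$. Event (a) forces $\Phi\ge q^{-2}\gamma^{2p}$, so its probability is at most $C_pq^{4-p\theta/2}$.

Next apply (23) to $x=(1,\Gamma\phi_j)$, and write $Y_j=\|x\|$. We again omit the ring of $j$. By (19), the net drift of $\Gamma\phi_j$ is
$$\beta_j(v_jb_j+\Gamma\phi_j)+\sum_{r\ne j}\beta_r(1+v_r)\frac{K_{rj}}{K_{rr}}\,b_r.$$
By (22), its norm is at most $CY_j$. The jump at $r\ne j$ has norm at most $C(|H_{rj}|+|K_{rj}|Y_r)$. Using (22) and Young's inequality again, the generator of $Y_j^{2p}$ is at most
$$C_pY_j^{2p}+C_p\sum_{r\ne j}\nu_r|K_{rj}|^2Y_r^{2p}.$$
Thus $\Upsilon=\sum_j\nu_jY_j^{2p}$ satisfies $\mathcal L\Upsilon\le C_p\Upsilon$, with $\Upsilon(0)\le2q$. Event (b) forces $\Upsilon\ge q^{p\theta/2-1}$, so its probability is at most $C_pq^{2-p\theta/2}$.

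Fix $p>2(h+5)/\theta$. Then (a) and (b) have total probability at most $q^{-h}/2$ for large $q$.

*Step 5: Event (c).* Follow $(1-\pi_j)K_{jj}$ until the process stops or $j$ rings, omitting the jump caused by $j$ itself. The derivative of $1-\pi_j$ cancels the term $r=j$ in (18). The other terms exactly compensate the jumps.

This quantity is therefore a martingale starting at one. Its jumps are at most $C\gamma^2$, and by (22) its predictable quadratic variation is at most $C\gamma^2$. By (T2), event (c) has probability at most $2q\exp(-cq^\theta)$.

*Step 6: Event (d).* In the same way, (19) shows that while $j$ is free,
$$(1-\pi_j)^2v_j=\mathcal M_j(t)+\int_0^t(1-\pi_j)^2\sum_{r\ne j}\beta_r(1+v_r)\frac{|K_{jr}|^2}{K_{rr}^2}\,dt', \tag{24}$$
where $\mathcal M_j$ is a martingale starting at zero.

Its jump at $r$ has size at most $C(|K_{jr}||H_{rj}|+|K_{jr}|^2)\le C\gamma$. By (22), its predictable quadratic variation is at most $C\gamma^2q^{\theta/2}=Cq^{-\theta}$. By (T2), all $|\mathcal M_j|$ stay below $\zeta$, except with probability at most $2q\exp(-cq^{\theta/2})$. Assume that they do.

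Let $e(t)$ be the maximum of $(v_r-\bar v_r)_+$ over free $r$. Before stopping, (17) and (21) give
$$\frac{\beta_r(1+v_r)}{K_{rr}^2}\le(1+C\zeta+Ce)\,c_r.$$
By (20) and (21),
$$\sum_{r\ne j}c_r|K_{jr}|^2=K_{jj}-c_jK_{jj}^2\le\frac{1-g_j}{(1-\pi_j)^2}+C\zeta.$$
So the integrand in (24) is at most $1-g_j+C(\zeta+e)$. Since $(1-\pi_j)^2\bar v_j=t(1-g_j)$, we get
$$e(t)\le C\zeta+C\int_0^te(t')\,dt'$$
up to and including the stopping time.

Gronwall's inequality gives $e\le C\zeta$. Hence $v_j\le t_*+C\zeta<1$, and (d) does not occur.

With probability at least $1-q^{-h}$, the process thus reaches $t_*$ with $v_j\le\rho^{-1}+q^{-\theta/5}$ for every free $j$. ∎

### C. Proofs of Theorems 2 and 3 and Proposition 2

*Theorem 2 and Proposition 2, part 1.* Normalize so that $1\le\widetilde w_j/w_j\le1+\epsilon/3$. Theorem 2 is the case $\widetilde w=w$.

Condition on a support for which Lemma 1 provides $\Lambda$. The identities $\phi_i^*\Lambda=e_i^T$ show that the active columns are independent. Let $U$ have rows $(\widetilde w_i/w_i)u_i$ on $\mathcal B$ and zero rows elsewhere. Row $j$ of $V=A^*M^{-1/2}\Lambda U$ is $w_j\phi_j^*\Lambda U$, which equals $\widetilde w_ju_j$ on $\mathcal B$.

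Apply (T3) with $x=(h+1)\log q$. With probability at least $1-q^{-h}$, every row $j\notin\mathcal B$ satisfies
$$\frac{\|w_j\phi_j^*\Lambda U\|^2}{\widetilde w_j^2}\le\frac{(1+\epsilon/3)^2}{1+\epsilon}\big(1+\rho q^{-\theta/5}\big)<1.$$
The last inequality holds for large $q$ because $\rho=O(\log q)$. Proposition 1 gives success.

*Proposition 2, parts 2 and 3.* Condition (8) is equivalent to $\alpha_j\le\pi_j(1/\rho)$, which proves part 2.

In the independent model, the prescribed counts in part 3 are the modes of $L$ binomial variables. They occur together with probability at least $(q+1)^{-L}$, and the support is then uniform. Conditioning multiplies probabilities by at most $(q+1)^L$, which proves the claim about Theorem 1. For Theorem 2, use Lemma 1 with exponent $h+L+1$. The application of (T3) was already conditional on the support.

*Theorem 3.* Part 1 follows from Theorem 1, since $m^*\ge s$.

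In part 2, $m^*\ge2\sum_j\alpha_j(1-\alpha_j)$ gives $\bar\rho\ge1+2\epsilon$. Using $\alpha_j<1/\bar\rho$ and $g_j^*\le2\bar\rho\alpha_j$, we find
$$g_j^*-\alpha_j-(1+\epsilon)\alpha_j(1-\alpha_j)=(\bar\rho-1-\epsilon)\alpha_j(1-\alpha_j)\ge\frac{\epsilon^2}{(1+2\epsilon)^2}\,g_j^*.$$
A matched array therefore eventually satisfies (8) with $\rho=1+\epsilon$. Since $k/\log q\to\infty$, Theorem 2 applies with $\epsilon/2$ in place of $\epsilon$. ∎

### D. Proof of Proposition 3

*Part 1.* Take $d_j=1$. Then $M$ is a multiple of the identity and $g_j=m/q=g_j^*$. For $F_\Omega$,
$$\mu=\max_{l\ne0}\frac1m\Big|\sum_{r\in\Omega}e^{2\pi\mathrm i rl/q}\Big|.$$
For random $\Omega$, Hoeffding's inequality for sampling without replacement gives $\mu=O(\sqrt{\log q/m})$ with probability tending to one. For a subgroup, the Gauss sum bound gives $\mu\le\sqrt q/m$.

*Part 2.* Take $d_j=g_j^*/(1-g_j^*)$, and put $\eta=\sqrt{\log q/m}$. Let $M_{-j}$ and $M_{-ij}$ denote $M$ with the indicated terms removed. Apply (T5) to $d$, and also to $g^*\le d$ with two entries removed. Since $\sum_jg_j^*=m$ and $\max_jg_j^*\le1-c$, with probability tending to one,
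$$c'mI\preceq M_{-ij}\preceq M\preceq CmI\qquad\text{for all }i\ne j.$$

The Hanson–Wright inequality [24] and a union bound now give
$$\xi_j:=a_j^*M_{-j}^{-1}a_j=\operatorname{tr}M_{-j}^{-1}+O(\eta),\qquad a_i^*M_{-ij}^{-1}a_j=O(\eta).$$
Each trace differs from $\operatorname{tr}M^{-1}$ by $O(1/m)$, so the $\xi_j$ agree up to $O(\eta)$.

The Sherman–Morrison formula gives $w_j^2=\xi_j/(1+d_j\xi_j)$. Therefore
$$\sum_j\frac{d_j\xi_j}{1+d_j\xi_j}=m=\sum_j\frac{d_j}{1+d_j}.$$
It follows that $\min_j\xi_j\le1\le\max_j\xi_j$, and hence $\xi_j=1+O(\eta)$. Thus $g_j=(1+O(\eta))g_j^*$ and $w_j^2=(1+O(\eta))(1-g_j^*)$, where $1-g_j^*=(1-\alpha_j)(1-\bar\rho\alpha_j)$.

Two more uses of the same formula give $|a_i^*M^{-1}a_j|\le|a_i^*M_{-ij}^{-1}a_j|$. Hence $\mu=O(\eta)$.

*Part 3.* Normalize so that $1/\kappa\le d_j\le1$, with $\kappa$ bounded, and put $E=I-\operatorname{diag}(d)$. Write
$$\Pi=F_\Omega^*F_\Omega=\sum_r\xi_rf_rf_r^*,$$
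where the $f_r$ form the Fourier basis and the $\xi_r$ are independent Bernoulli variables. The Neumann series gives
$$G:=F_\Omega^*M^{-1}F_\Omega=\sum_{\ell\ge0}G_\ell,\qquad G_\ell=\Pi(E\Pi)^\ell,\qquad \|G_\ell\|\le(1-1/\kappa)^\ell.$$

Shifting $\Omega$ by one preserves its law. It conjugates $\Pi$ by a diagonal unitary matrix with distinct entries, which commutes with $E$ and permutes the $f_r$ cyclically. Consequently $\mathbb EG$ is diagonal. For the same reason, $\mathbb E|e_i^*(\Pi E)^nf_r|^2$ does not depend on $r$, so it is at most $1/q$. By (T4), the corresponding $L^4$ norm is at most $C^nq^{-1/2}$.

Resample $\xi_r$ and call the resulting projection $\Pi'$. By telescoping, $(G_\ell)_{ij}$ changes by at most
$$\sum_{n=0}^\ell|e_i^*(\Pi'E)^nf_r|\,|f_r^*(E\Pi)^{\ell-n}e_j|.$$
The Efron–Stein inequality gives $\operatorname{Var}(G_\ell)_{ij}\le C^{\ell+1}/q$. By (T4), with a larger $C$,
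$$\|(G_\ell)_{ij}-\mathbb E(G_\ell)_{ij}\|_{L^{24}}\le C^{\ell+1}q^{-1/2}.$$

Sum over $\ell\le c'\log q$, with $c'$ so small that the total is at most $q^{-3/8}$. By Markov's inequality, this part of $G_{ij}-\mathbb EG_{ij}$ exceeds $q^{-1/4}$ in modulus with probability at most $q^{-3}$. The remaining terms are deterministically $O(q^{-c''})$ for some $c''>0$.

Hence all entries of $G-\mathbb EG$ are polynomially small with probability tending to one. Now $g_j=d_jG_{jj}$ and $\mu=\max_{i\ne j}|G_{ij}|/\sqrt{G_{ii}G_{jj}}$. Since $G_{jj}\ge|\Omega|/q$, the array is matched.

It remains to find $d$ when $g^*$ is close to $\delta$. Take $d_j=e^{y_j}$ with $\sum_jy_j=0$ and $\|y\|_\infty\le r\le1/4$. Expanding the inverse gives
$$g_j=(1+y_j)\Pi_{jj}-\sum_l|\Pi_{jl}|^2y_l+O(r^2),$$
with an absolute constant. Since $\mathbb E|\Pi_{jl}|^2=\delta^2\mathbf 1_{j=l}+\delta(1-\delta)/q$,
$$\mathbb Eg_j=\delta+\delta(1-\delta)y_j+O(r^2).$$

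The continuous map
$$y\mapsto y-\frac{\mathbb Eg(e^y)-g^*}{\delta(1-\delta)}$$
preserves the zero sum. For sufficiently small $r$ and $c_\delta$, depending only on $\delta$, it also preserves $\|y\|_\infty\le r$. Brouwer's theorem gives a fixed point, which is the required scaling. ∎
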